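\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\st}[1]{\xrightarrow{\;#1\;}}
\newcommand{\hd}[1]{\par\bigskip{\bf #1}}

\begin{document}

\noindent{\bf Multiplicative controllability of the reaction-diffusion equation by separated controls: obstructions, a criterion and a minimal time.}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the Dirichlet problem for $u_t=\Delta u+W(x)u+vu$ in a bounded convex domain $\Omega\subset\R^n$, $n\ge2$. The potential $W$ is fixed and continuous. The control, whose size is not restricted, is separated: $v=\sum_i v_i(x_i,t)$. Khapalov used such controls to move the zero hyperplanes of a state in a parallelepiped. We show that in his setting ($W=0$, edges parallel to the axes) they cannot, even approximately, add a zero hyperplane in one direction without losing one in another. This obstruction is unstable. Every sign-changing state can be steered approximately in $L^2$ to every target, at every time $T>0$, if and only if $(\Omega,W)$ is neither a product nor, up to reflections of the axes, a lattice with a supermodular potential. With $W=0$ this is the case in a ball and in a slightly tilted rectangle. If $(\Omega,W)$ is not a product, two changes of sign on a line parallel to an axis always suffice. Finally, for an axis-parallel rectangle, a supermodular non-separated $W$ and a continuous initial state with nowhere dense zero set, we compute the minimal time of approximate controllability. It can take any value in $[0,\infty]$.
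\end{abstract}

\hd{1. Introduction.} A multiplicative control acts on a reaction-diffusion process through its reaction rate, so the signs of the initial state limit what it can achieve. The study of such controls for partial differential equations goes back to Ball, Marsden and Slemrod \cite{BMS}. For parabolic equations, approximate controllability between nonnegative states is due to Khapalov, see \cite{KhBook}. In one space dimension, states with finitely many matching changes of sign were treated in \cite{CK,CFK}. On tori of any dimension, Duca, Pozzoli and Urbani \cite{DPU} obtained small-time approximate controllability between states with the same sign at every point, using finitely many trigonometric potentials.

In \cite{Kh}, Khapalov considered states in a parallelepiped which change sign across finitely many hyperplanes parallel to the faces. Under a condition on the positions of these hyperplanes, he steered such a state close to any target with the same number of them in each direction and the same order of signs. The hyperplanes are moved by a control of the form $v_1(x_1)+\dots+v_n(x_n)$, see \cite[(3.6)]{Kh}. General controls are applied before and after, to adjust the magnitude of the state. In this paper we determine how far controls of this separated form can go by themselves. On the parallelepiped, the numbers of hyperplanes give a true obstruction. An arbitrarily small tilt of the parallelepiped, or an arbitrarily small fixed reaction term, can remove every obstruction for sign-changing initial states.

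Several ideas come from elsewhere. Small-time control by conjugation with a large exponential appears in \cite{DN,DPU}. Beauchard and Pozzoli \cite{BP} used it to transport Schr\"odinger states along gradient flows, and we adapt their argument. Our criterion resembles the classification of nonnegative functions of Boolean variables by Bulatov, Dyer, Goldberg, Jerrum and McQuillan \cite{BDGJM}, in which product form and log-supermodularity are the obstacles to generating all functions. The combination of fast one-variable controls with a fixed interaction is familiar for spin systems \cite{DNBT,KBG}. Our lower bounds use total positivity \cite{Kar} and the four functions theorem \cite{AD,KR}. The inequalities of Section 7 are related to the signed-ratio monotonicity of Quah and Strulovici \cite{QS}.

\hd{Controlled evolution system.} Let $\Omega\subset\R^n$, $n\ge2$, be a bounded convex domain and let $W\in C(\overline\Omega)$. We study
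$$
u_t=\Delta u+W(x)u+v(x,t)u\ \ \text{in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=u_0\in L^2(\Omega),
\eqno(1.1)$$
with {\em separated controls}
$$
v(x,t)=v_1(x_1,t)+\dots+v_n(x_n,t).
\eqno(1.2)$$
The $v_i$ are bounded real Borel functions, piecewise constant in time. No bound on them is prescribed. We write $R_T(u_0)$ for the set of states $u(\cdot,T)$ produced by these controls. ``Dense'' always means dense in $L^2(\Omega)$.

Section 2 contains preliminary observations and Section 3 the main results. The proofs occupy Sections 4--7 and the Appendix.

\hd{2. Separated controls and changes of sign: some observations.}

\hd{Observation 1.} By the maximum principle, a state of one sign keeps that sign. Hence $R_T(u_0)$ can be dense only if $u_0$ {\em changes sign}, that is, if $\{u_0>0\}$ and $\{u_0<0\}$ both have positive measure.

\hd{Observation 2.} Extend functions by zero outside $\Omega$, and let $G_s$ be convolution with $(4\pi s)^{-n/2}e^{-|x|^2/4s}$. Since $\Omega$ is convex, $H_0^1(\Omega)$ consists of the functions in $H^1(\R^n)$ vanishing a.e.\ outside $\Omega$. Kato's form of the Trotter formula \cite{Kato} therefore gives, for bounded $V(x)$ and the Dirichlet Laplacian,
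$$
e^{t(\Delta+V)}u=\lim_{k\to\infty}\big(1_\Omega\, e^{tV/k}\,G_{t/k}\big)^k u\quad\text{in }L^2(\Omega).
\eqno(2.1)$$
We obtain obstructions from properties preserved by each factor of such a product.

\hd{Observation 3.} Changes of sign can amplify a weak interaction. The following computation only motivates the proofs. Take three layers perpendicular to the $x_1$-axis, carrying the values $1,-2,1$. Suppose that in a time of order $\varepsilon$ the $k$-th layer is multiplied by $e^{\varepsilon\Phi_k(x_2)}$. Adding the layers and dividing by $\varepsilon$ leaves, in the limit,
$$
(\Phi_3-\Phi_2)-(\Phi_2-\Phi_1).
$$
For $W=x_1x_2$ each bracket has to be nondecreasing in $x_2$, but their difference is essentially arbitrary. Two layers would give only one bracket. This suggests that one change of sign and two changes of sign behave differently.

\hd{3. Methodology and main results.} We concentrate the state on the cells of a rectangular grid, which turns (1.1) into a control problem for a finite array of numbers.

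\hd{Definition 3.1.} {\em For $\tau\ge0$ we write $u\st{\tau}w$ if there are $t_k\to\tau$ and $w_k\in R_{t_k}(u)$ with $w_k\to w$ in $L^2(\Omega)$.}

\hd{Remark 3.1.} For fixed $u$, the set of such pairs $(\tau,w)$ is closed. Since solution operators are bounded, $u\st{\tau}w\st{\tau'}z$ implies $u\st{\tau+\tau'}z$. Finally, if $u\st{\tau}w$ for all $w$, then $R_T(u)$ is dense for every $T>\tau$. Indeed, continuing with $v=0$ shows that its closure contains the range of $e^{(T-\tau)(\Delta+W)}$, and this operator is self-adjoint and injective.

\bigskip
A {\em grid} consists of disjoint compact intervals $J^i_1<\dots<J^i_{N_i}$ of positive length on each axis. Its {\em cells} are $C_\alpha=\prod_iJ^i_{\alpha_i}$. A {\em net} is a family of points $p_\alpha=(p^1_{\alpha_1},\dots,p^n_{\alpha_n})$ with $p^i_1\le\dots\le p^i_{N_i}$. Points of a net may coincide. The first theorem is our tool, and it is proved in the Appendix.

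\hd{Theorem 3.1.} {\em {\rm(i)} If $\rho=\prod_i\rho_i(x_i)$ with bounded measurable $\rho_i\ge0$, then $u\st{0}\rho u$ for all $u\in L^2(\Omega)$.

Now let $u=\sum_{\alpha\in S}u_\alpha$, where $u_\alpha\in L^2(C_\alpha)$ and $C_\alpha\subset\Omega$ for $\alpha\in S$.

{\rm(ii)} Let $\{C'_\alpha\}$ be a grid with the same $N_i$ such that $C'_\alpha\cap\partial\Omega=\emptyset$ for $\alpha\in S$. Let $u'_\alpha$ be $u_\alpha$ carried to $C'_\alpha$ by an increasing affine change of each variable. Then $u\st{0}1_\Omega\sum_{\alpha\in S}u'_\alpha$.

{\rm(iii)} Let $\bar u_\alpha$ be the mean of $u$ over $C_\alpha$. For every net $\{p_\alpha\}\subset\Omega$ and every $\tau\ge0$,
$$
u\st{\tau}\sum_{\alpha\in S}e^{\tau W(p_\alpha)}\,\bar u_\alpha\,1_{C_\alpha}.
$$}

We begin with the setting of \cite{Kh}.

\hd{Definition 3.2.} {\em A function $u$ on $\prod_i(a_i,b_i)$ has type $m=(m_1,\dots,m_n)$ and corner sign $s=\pm1$ if the following holds. There are $m_i$ hyperplanes perpendicular to the $i$-th axis, for each $i$, which cut the domain into boxes $D_\alpha$, $0\le\alpha_i\le m_i$, and $s(-1)^{|\alpha|}u>0$ a.e.\ in $D_\alpha$. Here $|\alpha|=\sum_i\alpha_i$.}

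\hd{Theorem 3.2.} {\em Let $\Omega=\prod_i(a_i,b_i)$ and $W=0$. Let $u_1\in L^2(\Omega)$ have type $m'$, corner sign $s'$ and boxes $D_\alpha$. Suppose that
$$
m'_i\ge m_i\ \text{ for all } i,\qquad (m',s')\ne(m,s).
\eqno(3.1)$$
Then, for every $u_0$ of type $m$ and corner sign $s$ and every $T>0$,
$$
\operatorname{dist}\big(u_1,R_T(u_0)\big)\ \ge\ \min_\alpha|D_\alpha|^{-1/2}\int_{D_\alpha}|u_1|\,dx\ >0 .
\eqno(3.2)$$
Condition (3.1) is sharp: if it fails and $u_1$ is a product of functions of one variable, then $u_0\st{0}u_1$ for some smooth $u_0$ of type $m$ and corner sign $s$.}

\bigskip
We next ask which domains and potentials have any obstruction at all. Let $x\wedge y$ and $x\vee y$ be the coordinatewise minimum and maximum.

\hd{Definition 3.3.} {\em The pair $(\Omega,W)$ splits if the variables can be divided into two nonempty groups $x',x''$ so that $\Omega=\Omega'\times\Omega''$ and $W=W'(x')+W''(x'')$. It is ordered if, after some of the $x_i$ are replaced by $-x_i$, all $x,y\in\Omega$ satisfy}
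$$
x\wedge y,\ x\vee y\in\Omega,\qquad W(x)+W(y)\le W(x\wedge y)+W(x\vee y).
\eqno(3.3)$$

We say that $u_0$ {\em changes sign twice on a line} if it has three Lebesgue points in $\Omega$, on one line parallel to an axis, at which its values are nonzero and alternate in sign. By Fubini's theorem this holds for every state of type $m$ with some $m_i\ge2$.

\hd{Theorem 3.3.} {\em If $(\Omega,W)$ does not split and $u_0\in L^2(\Omega)$ changes sign twice on a line, then $R_T(u_0)$ is dense for every $T>0$.}

\bigskip
For $i\ne j$, an {\em $(i,j)$-rectangle} has corners $p^{00}=p$, $p^{10}=p+ae_i$, $p^{01}=p+be_j$ and $p^{11}=p+ae_i+be_j$, where $a,b>0$. Put
$$
\Box W=W(p^{00})+W(p^{11})-W(p^{10})-W(p^{01}).
$$
Define a graph $\Gamma$ on $\{1,\dots,n\}$ by joining $i$ and $j$ with an {\em edge of sign} $\sigma=\pm1$ in either of two cases:
\begin{itemize}
\item[(E1)] $\sigma\,\Box W>0$ for some $(i,j)$-rectangle in $\Omega$;
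\item[(E2)] $\sigma\nu_i\nu_j<0$, where $\nu$ is the outer normal at some point of $\partial\Omega$ with a unique supporting hyperplane.
\end{itemize}
Two vertices may be joined by edges of both signs, and these then form a cycle of length two. Cycles have no repeated vertices. A cycle is {\em negative} if the product of its signs is $-1$.

\hd{Theorem 3.4.} {\em The following are equivalent.
\begin{itemize}
\item[\rm(a)] $R_T(u_0)$ is dense for every sign-changing $u_0\in L^2(\Omega)$ and every $T>0$.
\item[\rm(b)] $\bigcup_{T>0}R_T(u_0)$ is dense for every sign-changing $u_0\in L^2(\Omega)$.
\item[\rm(c)] $(\Omega,W)$ neither splits nor is ordered.
\item[\rm(d)] $\Gamma$ is connected and has a negative cycle.
\end{itemize}
If $(\Omega,W)$ is ordered, then {\rm(b)} fails for a state with exactly one zero hyperplane.}

\hd{Examples to Theorems 3.3--3.4.} With $W=0$, condition (d) holds in every bounded convex domain with $C^1$ boundary, since every unit vector is a normal. It also holds in a rectangular parallelepiped turned by an orthogonal matrix $(q_{ik})$ without zero entries. Indeed, the columns are normals and $\sum_kq_{ik}q_{jk}=0$, so any two vertices are joined by edges of both signs.

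On the unit cube, (d) holds for $W=\varepsilon\sum_{i<n}\cos\pi x_i\cos2\pi x_{i+1}$ with any $\varepsilon\ne0$. A rescaled $W$ works on any $\prod_i(a_i,b_i)$. The sum $W+v$ is an admissible control in \cite{Kh}. Thus, for sign-changing initial states, Theorems 3.4--3.6 of that paper hold for all targets and all $T>0$, with no condition on the zero sets.

For $W=\varepsilon\sum_{i<n}x_ix_{i+1}$ on the cube, the pair is ordered and does not split. Here two parallel zero hyperplanes always suffice, while one may not.

\bigskip
On a rectangle we can go further in the ordered case. Let $\Omega=(a_1,b_1)\times(a_2,b_2)$, let $W$ satisfy (3.3), and assume
$$
\kappa=W(a_1,a_2)+W(b_1,b_2)-W(a_1,b_2)-W(b_1,a_2)>0.
\eqno(3.4)$$
Since $\Box W$ is additive, $0\le\Box W\le\kappa$ for all subrectangles. In particular, $\kappa=0$ would mean that the pair splits. Call a $(1,2)$-rectangle in $\Omega$ {\em mixed} if the values of $u_0$ at its corners are nonzero and not all of one sign, and put
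$$
P=u_0(p^{00})\,u_0(p^{11}),\qquad Q=u_0(p^{10})\,u_0(p^{01}).
$$

\hd{Theorem 3.5.} {\em In this setting, let $u_0\in C(\overline\Omega)$ have a nowhere dense zero set. Put $T_*=0$ if $u_0$ changes sign twice on a line, and otherwise
$$
T_*=\inf\{t\ge0:\ e^{\kappa t}P>Q\ \text{ for some mixed rectangle}\},\qquad \inf\emptyset=\infty .
\eqno(3.5)$$
Then, for $T>0$, the set $R_T(u_0)$ is dense if and only if $T>T_*$. For $T\le T_*$ its closure contains no state of type $m$ with $\max_i m_i\ge2$.}

\hd{Examples to Theorem 3.5.} Let $\Omega=(-1,1)^2$ and $W=x_1x_2$, so that $\kappa=4$. Let $u_0=(1-x_1^2)(1-x_2^2)f$. Only $f$ matters in (3.5). All the states below lie in $H^2\cap H^1_0$.

1. {\em One zero line.} For $f=x_1e^{Lx_1x_2}$, mixed rectangles have $P,Q<0$ and $P/Q=e^{Lab}$. Hence $T_*=0$ if $L<0$, and $T_*=\infty$ if $L\ge0$.

2. {\em Two crossing zero lines.} Let $f=e^{-L}x_1^3x_2^3$ in the quadrant $x_1,x_2>0$ and $f=x_1^3x_2^3$ elsewhere, with $L\ge0$. A mixed rectangle has either $P=Q<0$ or $Q=e^LP>0$. Hence $T_*=L/4$.

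3. {\em A hyperbola.} Let $f=x_1x_2-\eta$ with $0<\eta<1$. For $f$ and the rectangle $[\xi,\xi']\times[\zeta,\zeta']$ we have $P-Q=-\eta(\xi'-\xi)(\zeta'-\zeta)<0$. So only mixed rectangles with $0<P<Q$ count. Their corner signs alternate, which forces $\xi<0<\xi'$ and $\zeta<0<\zeta'$. Then
$$
\frac QP=\frac{(1+\eta/|\xi'\zeta|)(1+\eta/|\xi\zeta'|)}{(1-\eta/|\xi\zeta|)(1-\eta/|\xi'\zeta'|)},
$$
with all four factors positive. This ratio decreases as the rectangle grows. Hence $T_*=\frac12\ln\frac{1+\eta}{1-\eta}$.

\hd{Remark 3.2.} Our lower bounds concern separated controls only. We do not estimate the size of the controls. For ordered pairs which do not split, we give a necessary and sufficient condition on $u_0$ only in the setting of Theorem 3.5.

\hd{4. Operations on arrays. Proof of Theorem 3.2.} An {\em array} is a family of real numbers $c=(c_\alpha)$, $1\le\alpha_i\le N_i$. Fixing $\alpha_i$ gives a {\em slice} in direction $i$. If $N_k=1$ for all $k\ne i$, we call $c$ a {\em vector in direction $i$}.

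A {\em realization} of $c$ is a function $\sum c_\alpha1_{C_\alpha}$, on any grid such that $C_\alpha\subset\Omega$ whenever $c_\alpha\ne0$. By Theorem 3.1(ii), any realization leads to any other in time $0$. We may therefore put arrays on either side of $\st{\tau}$. The realizations of all arrays form a dense set.

\hd{Lemma 4.1.} {\em The following operations on arrays take time $0$:
\begin{itemize}
\item[\rm(O1)] multiplying a slice by a nonnegative number, or deleting it;
\item[\rm(O2)] replacing a slice by two adjacent copies;
\item[\rm(O3)] replacing two adjacent slices by their sum;
\item[\rm(O4)] multiplying $c_\alpha$ by $1_\Omega(p_\alpha)$, for a net which avoids $\partial\Omega$.
\end{itemize}
The next operation takes time $\tau$:
\begin{itemize}
\item[\rm(O5)] multiplying $c_\alpha$ by $e^{\tau W(p_\alpha)}$, for a net in $\Omega$.
\end{itemize}
Moreover, let $u\in L^2(\Omega)$ be extended by zero. If a net consists of distinct Lebesgue points of $u$ and avoids $\partial\Omega$, then}
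$$
u\st{0}\big(u(p_\alpha)\big).
\eqno(4.1)$$

{\bf Proof.} Realize the array inside a cube contained in $\Omega$. Theorem 3.1(i) gives (O1). It also gives (O2), by cutting a gap out of one interval. For (O3), give the two intervals equal lengths, replace them by their convex hull, apply (iii) with $\tau=0$, and rescale the new slice. For (O4), apply (ii) with small cells near the $p_\alpha$. Operation (O5) is (iii). For (4.1), take the grid of cubes of side $\delta$ centered at the $p_\alpha$. Restrict $u$ to it by (i), average by (iii), and let $\delta\to0$ in the resulting array. $\blacksquare$

\hd{Step 1: Total positivity.} We turn to Theorem 3.2. Suppose that (3.1) holds and (3.2) fails. By (2.1), there is a finite product $K$ of operators $1_\Omega e^{\delta v}G_\delta$, with separated $v$, such that $\|Ku_0-u_1\|$ is less than the minimum in (3.2). The Cauchy--Schwarz inequality gives
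$$
s'(-1)^{|\alpha|}\int_{D_\alpha}Ku_0\,dx>0\quad\text{for all }\alpha.
\eqno(4.2)$$
The operator $K$ is a tensor product $K_1\otimes\dots\otimes K_n$. The kernel $k_i$ of $K_i$ is {\em strictly totally positive}: $\det[k_i(\xi_k,y_l)]>0$ for any two strictly increasing tuples of equal length in $(a_i,b_i)$. Indeed, the Gaussian kernel has this property, and it is preserved by positive multipliers and by composition \cite{Kar}.

\hd{Step 2: A test function.} If $s'\ne s$, put $\beta=0$. Otherwise $m'_j>m_j$ for some $j$, and we put $\beta=e_j$. In both cases $s'(-1)^{|\beta|}=-s$.

Fix $i$. Let $J_0,\dots,J_{m_i}$ be consecutive intervals of the partition of $(a_i,b_i)$ belonging to $u_1$, starting with the one numbered $\beta_i$. Let $y_1<\dots<y_{m_i}$ be the positions of the zero hyperplanes of $u_0$. Put
$$
E_k(y)=\int_{J_k}k_i(\xi,y)\,d\xi,\qquad F_i(y_0)=\det[E_k(y_l)]_{k,l=0}^{m_i}.
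$$
All minors formed from the $E_k$ at increasing points are positive. Hence $F_i$ has the signs $+,-,+,\dots$ on the intervals cut out by $y_1,\dots,y_{m_i}$. Expanding the determinant also gives
$$
F_i=K_i^*f_i,\qquad f_i=\sum_k(-1)^kt_k1_{J_k},\qquad t_k>0.
$$
Therefore
$$
\int_\Omega Ku_0\,\prod_if_i(x_i)\,dx=\int_\Omega u_0\,\prod_iF_i(x_i)\,dx .
$$
The right side has sign $s$. By (4.2), the left side has sign $s'(-1)^{|\beta|}=-s$. This contradiction proves (3.2).

\hd{Step 3: Sharpness.} It suffices to reach the array $s'(-1)^{|\alpha|}$, $0\le\alpha_i\le m_i'$. Its realizations approximate $\operatorname{sign}u_1$, and we then multiply by truncations of the factors of $|u_1|$. If $(m',s')=(m,s)$, take a smooth product $u_0$ and use (4.1) and (O1).

Otherwise $m'_j<m_j$ for some $j$. In the variables other than $x_j$, take product polynomials $g$ and $h_0$ of types $(m_i)_{i\ne j}$ and $(m_i')_{i\ne j}$, with corner signs $s$ and $s'$. Put $h=\varepsilon g^2h_0$, with $\varepsilon>0$ so small that $m_j|h|<|g|$ a.e. Cut $(a_j,b_j)$ into $m_j+1$ intervals. Let $\psi_k$ be smooth, positive inside the $k$-th interval and zero elsewhere. Then
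$$
u_0=\sum_{k=0}^{m_j}(-1)^k\psi_k(x_j)\,(g-kh)
$$
has type $m$ and corner sign $s$. Apply (4.1) with one point in each of these intervals. In the other directions take one point in each sign interval of $h_0$, avoiding the zeros of $g$. After rescaling, the slices in direction $j$ are $(-1)^k(g-kh)$. By (O2) and (O3) we pass to the sums of neighbors, which are $(-1)^kh$ for $0\le k<m_j$. Keep the first $m'_j+1$ of them and rescale by (O1), using that $h$ is a product. Theorem 3.2 is proved.

\hd{5. Proof of Theorem 3.3.} We relate $\Gamma$ to Definition 3.3, turn each edge into a small operation on arrays, and amplify that operation by cancellation.

\hd{Lemma 5.1.} {\em If $\Gamma$ is disconnected, then $(\Omega,W)$ splits. If $\Gamma$ has no negative cycle, then $(\Omega,W)$ is ordered.}

\medskip
{\bf Proof.} A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique \cite[Theorem 18.8]{Rock}. Let $W_\eta$ be a mollification of $W$. If no edge of sign $\sigma$ joins $i$ and $j$, then $\sigma\partial_i\partial_jW_\eta\le0$ on any given compact subset of $\Omega$, for small $\eta$. For a parallelogram in $\Omega$,
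$$
\begin{aligned}
&W_\eta(z)+W_\eta(z+a+b)-W_\eta(z+a)-W_\eta(z+b)\\
&\qquad=\int_0^1\!\!\int_0^1\sum_{i,j}a_ib_j\,\partial_i\partial_jW_\eta(z+sa+tb)\,ds\,dt.
\end{aligned}
\eqno(5.1)$$

Suppose that no edge joins the groups $x'$ and $x''$. Each of the above half-spaces then involves only one group, so $\Omega$ is a product. Also (5.1) vanishes when $a$ involves only $x'$ and $b$ only $x''$. Letting $\eta\to0$ gives $W=W'(x')+W''(x'')$.

Suppose that there is no negative cycle. Reflecting $x_i$ reverses the signs of the edges at $i$. As in \cite{Har}, use reflections to make a spanning forest positive. Then all edges are positive. Each normal in (E2) now has at most one positive and at most one negative component, so its half-space is closed under $\wedge$ and $\vee$. The same follows for $\overline\Omega$, and for its interior, since $\wedge$ and $\vee$ commute with translations. Finally, apply (5.1) with $z=x\wedge y$, $a=x-z$, $b=y-z$. These $a,b$ are nonnegative and $a_ib_i=0$ for all $i$, so we get (3.3). $\blacksquare$

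\bigskip
Call a matrix $\Phi(k,l)$ {\em supermodular} if each increment $\Phi(k+1,l)-\Phi(k,l)$ is nondecreasing in $l$.

\hd{Lemma 5.2.} {\em Let an edge of sign $\sigma$ join $i$ and $j$, and let $\Phi$ be supermodular. Suppose that the array $c$ has $N_i=2$ or does not depend on $\alpha_i$. Then, for $\varepsilon>0$, it can be multiplied by $e^{\sigma\varepsilon\Phi(\alpha_i,\alpha_j)}$ in time $O(\varepsilon)$.}

\medskip
{\bf Proof.} We first show that at least one of the following operations is available for all arrays, all $l$ and all $\varepsilon>0$, in time $O(\varepsilon)$:
\begin{itemize}
\item[(L)] multiplying the last slice in direction $i$ by $\exp(\sigma\varepsilon1_{\alpha_j>l})$;
\item[(F)] multiplying the first slice in direction $i$ by $\exp(-\sigma\varepsilon1_{\alpha_j>l})$.
\end{itemize}

In case (E1), use the net $p_\alpha=p^{\xi\zeta}$ with $\xi=1_{\alpha_i=N_i}$ and $\zeta=1_{\alpha_j>l}$. Then $W(p_\alpha)$ equals $\xi\zeta\,\Box W$ plus a function of $\alpha_i$ and a function of $\alpha_j$. So (O5) and (O1) multiply the array in time $\tau$ by
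$$
\exp\big(\tau\,\Box W\,1_{\alpha_i=N_i}1_{\alpha_j>l}\big),
\eqno(5.2)$$
which gives (L).

In case (E2), let $z$ be the boundary point. Since its supporting hyperplane is unique, $\nu\cdot y<0$ implies $z+\delta y\in\Omega$ for small $\delta>0$. Thus three of the four points
$$
z+\delta(\xi e_i/\nu_i+\zeta e_j/\nu_j),\qquad \xi,\zeta\in\{-2,1\},
$$
lie in $\Omega$, while the one with $\xi=\zeta=1$ lies outside $\overline\Omega$.

Let $\nu_i>0$. Duplicate the last slice and apply (O4), with the net built on this rectangle as in case (E1). Only the new last slice is affected. It is multiplied by $1_{\alpha_j\le l}$ if $\sigma=-1$, and by $1_{\alpha_j>l}$ if $\sigma=1$. A positive combination of the two copies gives (L), because
$$
e^{-\varepsilon1_{\alpha_j>l}}=e^{-\varepsilon}+(1-e^{-\varepsilon})1_{\alpha_j\le l},\qquad
e^{\varepsilon1_{\alpha_j>l}}=1+(e^\varepsilon-1)1_{\alpha_j>l}.
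$$
If $\nu_i<0$, the same argument with the first slice gives (F).

Up to a constant, a nondecreasing function $g(\alpha_j)$ is a nonnegative combination of the $1_{\alpha_j>l}$. So (L) lets us multiply the last slice by $e^{\sigma\varepsilon g}$, where $g$ is any increment of $\Phi$. Start by multiplying the whole array by $e^{\sigma\varepsilon\Phi(1,\alpha_j)}$, using (O1). If $N_i=2$, apply the only increment to the last slice. If $c$ does not depend on $\alpha_i$, delete all slices but one, and then alternately duplicate the last slice and apply the next increment. With (F), start from $\Phi(N_i,\cdot)$ and proceed in the opposite order. $\blacksquare$

\bigskip
Let $D_jc$ be the array obtained by replacing every slice $r$ of $c$ in direction $j$ with the three slices $r,-2r,r$.

\hd{Lemma 5.3.} {\em Let $i$ and $j$ be adjacent in $\Gamma$, and let $c$ have one slice in direction $i$. For every real $N\times N_j$ matrix $h$,
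$$
D_jc\st{0}h(\alpha_i,\alpha_j)\,c,
$$
where the array on the right has $N$ slices in direction $i$.}

\medskip
{\bf Proof.} Let $\sigma$ be the sign of an edge joining $i$ and $j$. Put $\Phi_0(k,3l)=\sigma h(k,l)$, and $\Phi_0(k,q)=0$ if $3\nmid q$. For large $M$, the matrix $\Phi(k,q)=\Phi_0(k,q)+Mkq$ is supermodular. Make $N$ copies of $D_jc$ in direction $i$ and apply Lemma 5.2. Then add up each triple of slices and divide by $\varepsilon$. The result is $c$ multiplied by
$$
\varepsilon^{-1}\big(e^{\sigma\varepsilon\Phi(k,3l-2)}-2e^{\sigma\varepsilon\Phi(k,3l-1)}+e^{\sigma\varepsilon\Phi(k,3l)}\big)=h(k,l)+O(\varepsilon),
$$
where $k=\alpha_i$ and $l=\alpha_j$. The time spent is $O(\varepsilon)$. Let $\varepsilon\to0$. $\blacksquare$

\hd{Lemma 5.4.} {\em If $\Gamma$ is connected, then each of the vectors $\pm(1,-2,1)$, in any direction, leads in time $0$ to every $w\in L^2(\Omega)$.}

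\medskip
{\bf Proof.} It suffices to reach every array. Call a set $S$ of directions {\em complete} if we can reach, in time $0$, all arrays with $N_k=1$ for $k\notin S$. The given vector is $D_j(\pm1)$ for some $j$. By Lemma 5.3, $\{i\}$ is complete for any neighbor $i$ of $j$.

Let $S$ be complete and let $i\notin S$ be adjacent to some $j\in S$. Take an array $c$ with $N_k=1$ outside $S\cup\{i\}$. Form an array $\tilde c$ with one slice in direction $i$, as follows. Its index in direction $j$ runs lexicographically over the pairs $(l,k)$, $l\le N_j$, $k\le N_i$. Its slice $(l,k)$ consists of the entries of $c$ with $\alpha_j=l$ and $\alpha_i=k$.

We can reach $D_j\tilde c$, since $S$ is complete. Apply Lemma 5.3 with $h(k',(l,k))=1_{k'=k}$. For each $l$, add the consecutive slices $(l,1),\dots,(l,N_i)$. The result is $c$. Thus $S\cup\{i\}$ is complete, and by connectedness so is $\{1,\dots,n\}$. $\blacksquare$

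\bigskip
Under the assumptions of Theorem 3.3, $\Gamma$ is connected by Lemma 5.1. By (4.1) and (O1), $u_0$ leads in time $0$ to one of $\pm(1,-2,1)$. Lemma 5.4 and Remark 3.1 finish the proof.

\hd{6. Proof of Theorem 3.4.} Clearly (a) implies (b), and Lemma 5.1 shows that (c) implies (d). Steps 1--2 prove that (d) implies (a). Steps 3--4 prove that (b) implies (c), together with the last assertion.

\hd{Step 1: Isolating and moving one change of sign.} For almost every pair $(x,y)$, the $2^n$ vertices of the box with opposite vertices $x,y$ are distinct Lebesgue points of $u_0$ and avoid $\partial\Omega$. Choose such a pair with $u_0(x)>0>u_0(y)$. By (4.1) we reach a $2\times\dots\times2$ array with entries of both signs.

Consider a direction with two slices. If one of them has entries of both signs, delete the other and pass to another direction. Otherwise one slice is nonnegative, the other is nonpositive, and neither vanishes. In that case sum over all other directions. After rescaling, we arrive at a vector $\pm(-1,1)$ in some direction $i$.

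Let an edge of sign $\sigma$ join $i$ to $j$. Make two copies in direction $j$, and apply Lemma 5.2 with $\Phi(k,l)=(k-1)(2l-3)$. Add the two slices in direction $i$, divide by $\varepsilon$ and let $\varepsilon\to0$. We obtain $\pm\sigma(-1,1)$ in direction $j$. Since $\Gamma$ is connected, we may thus assume that $i$ lies on a negative cycle.

\hd{Step 2: A second change of sign.} The cycle consists of an edge of sign $\sigma$ from $i$ to some $j$, and a path $i=i_0,\dots,i_r=j$ whose signs $\sigma_1,\dots,\sigma_r$ have product $-\sigma$. Make two copies in each of the directions $i_1,\dots,i_{r-1}$, and three copies in direction $j$. Put $s_k=1_{\alpha_{i_k}>1}$. By Lemma 5.2, in time $O(\varepsilon)$ we can multiply the array by
$$
\exp(\sigma\varepsilon s_01_{\alpha_j=3})\prod_{k=1}^r\exp(\sigma_k\varepsilon s_{k-1}s_k).
$$
Sum over the directions $i_1,\dots,i_{r-1}$. Up to a fixed common sign, the two slices in direction $i$ become
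$$
-(B_{00},B_{01},B_{01}),\quad (B_{10},B_{11},e^{\sigma\varepsilon}B_{11}),\qquad\text{where}\quad
B=\prod_{k=1}^r\begin{pmatrix}1&1\\1&e^{\sigma_k\varepsilon}\end{pmatrix}.
$$
The matrix $B$ has positive entries, and $\det B$ has sign $-\sigma$. Put $\rho_1=B_{10}/B_{00}$, $\rho_2=B_{11}/B_{01}$ and $\rho_3=e^{\sigma\varepsilon}\rho_2$. Both $\rho_1-\rho_2$ and $\rho_3-\rho_2$ have sign $\sigma$. So there is $\gamma>0$ such that the numbers $\rho_l-\gamma$ have the signs $\sigma,-\sigma,\sigma$.

Multiply the first slice by $\gamma$, add the two slices and rescale. We get one of the vectors $\pm(1,-2,1)$, the same one for every $\varepsilon$. Letting $\varepsilon\to0$, we reach it in time $0$. Now Lemma 5.4 and Remark 3.1 give (a).

\hd{Step 3: Pairs which split.} If $(\Omega,W)$ splits, a product $f(x')g(x'')$ remains a product under every control (1.2). Such products are the kernels of operators of rank at most one, so they form a closed proper subset of $L^2(\Omega)$. Some of them change sign. Hence (b) fails.

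\hd{Step 4: Ordered pairs.} After reflections, assume (3.3). Consider pairs of bounded nonnegative Borel functions on $\R^n$ which satisfy Holley's condition
$$
f(x)\,g(y)\le f(x\wedge y)\,g(x\vee y)\quad\text{for all }x,y.
\eqno(6.1)$$
For separated $v$, the function $\rho=1_\Omega e^{s(W+v)}$, $s>0$, satisfies $\rho(x)\rho(y)\le\rho(x\wedge y)\rho(x\vee y)$. So multiplication by $\rho$ preserves (6.1).

The four functions theorem \cite{AD,KR} states that nonnegative integrable functions with $f_1(z)f_2(z')\le f_3(z\wedge z')f_4(z\vee z')$ for all $z,z'\in\R^n$ satisfy $\int f_1\int f_2\le\int f_3\int f_4$. The Gaussian kernel obeys
$$
G_s(x-z)\,G_s(y-z')\le G_s(x\wedge y-z\wedge z')\,G_s(x\vee y-z\vee z'),
$$
because $x\cdot z+y\cdot z'\le(x\wedge y)\cdot(z\wedge z')+(x\vee y)\cdot(z\vee z')$. Hence applying $G_s$ to both functions also preserves (6.1).

Let the hyperplane $x_1=\xi$ meet $\Omega$. Put $u_0=1_\Omega\,(x_1-\xi)\prod_i\varphi_i(x_i)$, with bounded Borel $\varphi_i\ge0$ which are positive in $\Omega$. The pair $(f,g)=(u_0^-,u_0^+)$ satisfies (6.1). Indeed, if the left side is positive, then $x,y\in\Omega$ and $x_1<\xi<y_1$, and equality holds. By (2.1), every state in the closure of $\bigcup_TR_T(u_0)$ is an $L^2$-limit of differences $g-f$ of pairs satisfying (6.1).

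If $y\le x$ coordinatewise, (6.1) reads $f(x)g(y)\le f(y)g(x)$. This rules out having both $g(y)>f(y)$ and $f(x)>g(x)$. Therefore every limit $w$ satisfies
$$
w^+(y)\,w^-(x)=0\quad\text{for a.e.\ pair } y\le x .
$$
The function $w=-u_0$ violates this, so (b) fails. Theorem 3.4 is proved.

\hd{7. Proof of Theorem 3.5.} Arrays are now matrices. For a $2\times2$ matrix, let $P$ be the product of the diagonal entries and $Q$ the product of the other two. Call it {\em mixed} if its entries are nonzero and not all of one sign. We use three symmetries: transposition, reversal of both indices, and $c\mapsto-c$. By (3.4), $\Gamma$ has a positive edge.

\hd{Step 1: Controllability for $T>T_*$.} If $u_0$ changes sign twice on a line, apply Theorem 3.3. Otherwise there are $t\in[0,T)$ and a mixed rectangle with $e^{\kappa t}P>Q$. Apply (4.1) at its corners. Then apply (5.2) for time $t$, using a rectangle so close to $\Omega$ that $e^{t\,\Box W}P>Q$. We obtain a mixed matrix with positive determinant.

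Some row or column of this matrix has entries of opposite signs. Our operations are invariant under the symmetries, so after rescaling we may assume that the rows are $(a,-1)$ and $(b,1)$. The determinant is $a+b>0$. Duplicate the second column, and multiply the last entry of the second row by $e^{2\varepsilon}$, using Lemma 5.2. Multiply the first row by $e^\varepsilon$ and add the rows. The result is
$$
(e^\varepsilon a+b,\ 1-e^\varepsilon,\ e^{2\varepsilon}-e^\varepsilon).
$$
For small $\varepsilon$ its signs are $+,-,+$, so it can be rescaled to $(1,-2,1)$. Let $\varepsilon\to0$. Lemma 5.4 gives $u_0\st{t}w$ for all $w$, and $R_T(u_0)$ is dense by Remark 3.1.

\hd{Step 2: A class of matrices.} For $\lambda\ge1$, let $\mathcal M_\lambda$ consist of the matrices without zero entries such that:
\begin{itemize}
\item[(M1)] no row or column changes sign twice;
\item[(M2)] $\mu P\le Q$ for all mixed $2\times2$ submatrices and all $\mu\in[1,\lambda]$.
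\end{itemize}
This class is preserved by the three symmetries, by positive scaling of rows and by deletion of rows. It is also preserved by duplication of rows, since a mixed matrix with equal rows has $P=Q<0$.

\hd{Lemma 7.1.} {\em Let $r,r'$ be consecutive rows of a matrix in $\mathcal M_\lambda$, and let $s=r+r'$ have no zero entries. Inserting $s$ between them gives a matrix in $\mathcal M_\lambda$.}

\medskip
{\bf Proof.} For two rows and columns $k<l$, write $[f,g]_{kl}=f_kg_l-f_lg_k$. Then $[r,s]=[s,r']=[r,r']$. Each $s_l$ has the sign of $r_l$ or of $r'_l$, so (M1) holds for columns.

Suppose that $s$ changes sign twice, say $s_1,s_3>0>s_2$ in three columns labeled $1<2<3$. The submatrices of $r,r'$ in columns $1,2$ and in columns $2,3$ are mixed. Put $t_l=r_l/s_l$, so that $[r,r']_{kl}=s_ks_l(t_k-t_l)$. Then (M2) gives $t_1\ge t_2\ge t_3$. Since $r$ does not change sign twice, the $t_l$ are not all of one sign, and so $t_1>0>t_3$. The submatrix of $r,r'$ in columns $1,3$ is then mixed and has positive determinant, contrary to (M2).

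It remains to check (M2) for $s$ and another row $q$. By reversal, assume that $q$ precedes $s$; possibly $q$ is the row $r$. Restrict all rows to two columns, labeled $1<2$, in which $(q,s)$ is mixed. We need
$$
\mu q_1s_2\le q_2s_1 .
\eqno(7.1)$$
This is linear in $s$, so it holds if both $(q,r)$ and $(q,r')$ are mixed.

Otherwise, after a change of sign, $q$ and one of $r,r'$ are positive in both columns. The row $s$ has a negative entry. If $r'$ were the positive row, that column would have the signs $+,-,+$ in the rows $q,r,r'$. Hence $r$ is positive, and both $(r,r')$ and $(q,r')$ are mixed. From $[r,s]\le0$ we get $s_2<0$. If $s_1>0$, then (7.1) is clear. If $s_1<0$, then $r'$ is negative in both columns, and the inequalities $[s,r']\le0$ and $[q,r']\le0$ give
$$
s_2/s_1\ \ge\ r_2'/r_1'\ \ge\ q_2/q_1 .
$$
Thus $\mu q_1s_2\le q_1s_2\le q_2s_1$. $\blacksquare$

\hd{Step 3: Diffusion and reaction.} Consider step functions on the uniform $N\times N$ partitions of $\Omega$, for all $N$. Let $\mathcal K_\lambda$ be the $L^2$-closure of those whose matrix of values lies in $\mathcal M_\lambda$. Refining a partition only duplicates rows and columns, so it preserves this condition. We claim that, for $\delta>0$ and separated $v(x)$,
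$$
e^{\delta\Delta}\mathcal K_\lambda\subset\mathcal K_\lambda,\qquad
e^{\delta(W+v)}\mathcal K_{\lambda e^{\kappa\delta}}\subset\mathcal K_\lambda .
\eqno(7.2)$$

By Lemma 7.1, adding $\theta>0$ times a row to an adjacent row keeps a given matrix in $\mathcal M_\lambda$, except for finitely many $\theta$. So this operation preserves the closure $\overline{\mathcal M}_\lambda$ in the $N\times N$ matrices, for all $\theta\ge0$. The same holds for columns. By the Lie product formula, the map $c\mapsto e^{\delta L_1}c\,e^{\delta L_2}$ preserves $\overline{\mathcal M}_\lambda$ whenever $L_1,L_2$ are tridiagonal with nonnegative off-diagonal entries.

Let $h_i=(b_i-a_i)/N$, and let $h_i^2L_i$ have diagonal $(-3,-2,\dots,-2,-3)$ and adjacent entries $1$. This matrix $L_i$ is symmetric, with eigenvectors $\big(\sin\frac{\pi q(k-1/2)}N\big)_k$ and eigenvalues $-4h_i^{-2}\sin^2\frac{\pi q}{2N}$, $1\le q\le N$. Averaging over the cells and then applying the above map is therefore a contraction of $L^2(\Omega)$. As $N\to\infty$, these contractions converge to $e^{\delta\Delta}$ on products of sines, hence strongly. This proves the first inclusion.

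For the second, refine the partition, and replace $W$ by its values at the centers of the cells and each $v_i$ by its means over the intervals. The multiplication keeps all signs. It multiplies each ratio $P/Q$ by $e^{\delta\,\Box W}\in[1,e^{\kappa\delta}]$. So it maps $\mathcal M_{\lambda e^{\kappa\delta}}$ into $\mathcal M_\lambda$, and we pass to the limit.

\hd{Step 4: The lower bound.} Let $0<T\le T_*$ and $\lambda=e^{\kappa T}$. Then $u_0$ does not change sign twice on a line. Also $\mu P\le Q$ for all mixed rectangles and all $\mu\in[1,\lambda]$, the case $\mu=\lambda$ following by continuity. The zero set of $u_0$ is nowhere dense, so we can pick a point in each partition interval such that $u_0\ne0$ on the resulting net. The matrix of these values lies in $\mathcal M_\lambda$. By uniform continuity, $u_0\in\mathcal K_\lambda$.

Apply (7.2) and the Trotter formula on each interval where the control is constant in time. This gives $R_T(u_0)\subset\mathcal K_1$. By (M1), every $w\in\mathcal K_1$ satisfies
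$$
w^\pm(\xi,y)\,w^\mp(\xi',y)\,w^\pm(\xi'',y)=0\quad\text{for a.e.\ } \xi<\xi'<\xi''\text{ and } y,
$$
and likewise in the other variable. So the closed set $\mathcal K_1$ contains no state of type $m$ with $\max_i m_i\ge2$. Theorem 3.5 is proved.

\hd{Appendix: Proof of Theorem 3.1.} A smooth separated control is a uniform limit of controls (1.2). By Gronwall's inequality, we may therefore use such controls in Definition 3.1.

\hd{Step 1: Multiplication.} This is the argument of \cite[Theorem 3.1]{Kh}. Let $\theta(x)$ be smooth and separated, and apply $v=\theta/\varepsilon$ for time $\varepsilon$. In the time $s=t/\varepsilon$, the equation reads $z_s=\theta z+\varepsilon(\Delta+W)z$. Its solution operators are bounded uniformly in $\varepsilon\le1$. For $u\in C_c^\infty(\Omega)$, the function $e^{s\theta}u$ solves it up to an error $O(\varepsilon)$ in $L^2$. By density, $u\st{0}e^\theta u$ for all $u$. Each $\rho_i$ is a bounded a.e.\ limit of smooth positive functions, and (i) follows.

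\hd{Step 2: Transport.} Here we adapt \cite{BP}. Move each point of $J^i_k$ at constant speed, for $0\le s\le1$, to its affine image in the corresponding interval of the second grid. The moving intervals remain disjoint. Hence this motion is generated by a smooth compactly supported velocity $b_i(x_i,s)$. Put $b=(b_1,\dots,b_n)$ and let $z^\varepsilon$ solve
$$
z_s+b\cdot\nabla z=\varepsilon(\Delta+W)z\ \ \text{in }\Omega\times(0,1),\qquad z|_{\partial\Omega}=0,\qquad z|_{s=0}=u .
\eqno({\rm A}.1)$$
Define
$$
\theta(x,t)=\frac1{2\varepsilon}\sum_i\int_0^{x_i}b_i(\xi,t/\varepsilon)\,d\xi .
$$
A direct computation shows that $e^{-\theta(x,t)}z^\varepsilon(x,t/\varepsilon)$ solves the equation in (1.1) with
$$
v=\Delta\theta-|\nabla\theta|^2-\theta_t .
$$
This control is separated. Using (i) at the beginning and at the end, we get $u\st{\varepsilon}z^\varepsilon(\cdot,1)$. It remains to find the limit as $\varepsilon\to0$.

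The energy inequality
$$
\frac d{ds}\|z\|^2\le\big(\|\operatorname{div}b\|_\infty+2\varepsilon\|W\|_\infty\big)\|z\|^2
$$
bounds the solution operators of (A.1) uniformly. By linearity, we may assume $u=u_\alpha$. The cell $C'_\alpha$ lies either in $\Omega$ or outside $\overline\Omega$.

In the first case, the moving cell $(1-s)C_\alpha+sC'_\alpha$ stays in $\Omega$, by convexity. If $u$ is smooth and supported inside $C_\alpha$, the solution of $z_s+b\cdot\nabla z=0$ is smooth, has compact support in $\Omega$, and solves (A.1) up to $O(\varepsilon)$. Thus $z^\varepsilon(\cdot,1)\to u'_\alpha$. By density, this holds for all $u\in L^2(C_\alpha)$.

In the second case, let $\tilde z^\varepsilon$ solve (A.1) in a large ball containing $\overline\Omega\cup C'_\alpha$, with initial state $|u|$ and with $W$ replaced by $\|W\|_\infty$. The maximum principle gives $|z^\varepsilon|\le\tilde z^\varepsilon$ in $\Omega$. By the first case, $\tilde z^\varepsilon(\cdot,1)\to|u'_\alpha|$, which vanishes in $\Omega$. So $z^\varepsilon(\cdot,1)\to0$, and (ii) is proved.

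\hd{Step 3: Reaction in small cells.} By Remark 3.1, it suffices to treat $\tau>0$. Let $\{C'_\alpha\}$ be the grid formed by the intervals
$$
[\,p^i_k+2k\delta,\ p^i_k+(2k+1)\delta\,].
$$
For small $\delta$ its cells are cubes in $\Omega$. Move $u$ there by (ii). Let $\chi_i$ be the indicator of the complement of these intervals on the $i$-th axis, and apply for time $\tau$ the control
$$
v=n\pi^2/\delta^2-M\sum_i\chi_i(x_i).
$$

As $M\to\infty$, the quadratic forms of $-(\Delta+W+v)$ increase to a closed form with domain $\bigoplus_\alpha H^1_0(\operatorname{int}C'_\alpha)$. By the monotone convergence theorem for forms \cite{Sim}, the solution operators converge strongly to the direct sum of the operators $e^{\tau(\Delta+W+n\pi^2/\delta^2)}$ with Dirichlet conditions on the cubes.

The first two eigenvalues of $-\Delta$ in such a cube are $n\pi^2/\delta^2$ and $(n+3)\pi^2/\delta^2$. Let $\Pi_\alpha$ be the orthogonal projection onto its first eigenfunction. By Duhamel's formula, the operator on $C'_\alpha$ differs in norm from $e^{\tau W(p_\alpha)}\Pi_\alpha$ by at most
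$$
e^{\tau\|W\|_\infty}\Big(\tau\sup_{C'_\alpha}|W-W(p_\alpha)|+e^{-3\pi^2\tau/\delta^2}\Big),
$$
which tends to zero with $\delta$.

Move back to the original grid by (ii). On each cell the change of variables is a multiple of a unitary map, so conjugation by it preserves the last estimate. Letting $\delta\to0$, we obtain
$$
u\st{\tau}\sum_{\alpha\in S}e^{\tau W(p_\alpha)}\langle u,\varphi_\alpha\rangle\,\varphi_\alpha,\qquad
\varphi_\alpha=|C_\alpha|^{-1/2}1_{C_\alpha}\prod_i\phi_i(x_i).
\eqno({\rm A}.2)$$
Here $\phi_i(\xi)=\sqrt2\sin\frac{\pi(\xi-a)}{b-a}$ on each interval $J^i_k=[a,b]$, and $\phi_i=0$ elsewhere.

Finally, multiply by $\rho_N=\prod_i\min(N,1/\phi_i)$ before and after (A.2). Since $\rho_N\varphi_\alpha\to|C_\alpha|^{-1/2}1_{C_\alpha}$ in $L^2$ as $N\to\infty$, this gives (iii).

\end{document}
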